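# No Finite Number of Second Liftings Gives the Cut Polytope

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, cut polytope, repeated lifting, Lasserre hierarchy.

**Abstract**

The relaxation SDP3 of Anjos and Wolkowicz lifts a correlation matrix to a larger correlation matrix, so the same lifting can be applied again. We ask whether repeating it produces the cut polytope. For $n\ge5$ nodes, no finite number of liftings does. After $k\ge1$ liftings, the bound for $K_5$, whose maximum cut is $6$, is still at least $6+4^{-k}$. We also show that, for odd $n\to\infty$, the first $n^{1/4}/10$ liftings close only a vanishing fraction of the gap of the basic relaxation on $K_n$, although the resulting program has doubly exponential size. Convergence in the limit of infinitely many liftings is left open.

## 1 Introduction

The max-cut problem (MC) asks for a bipartition of the nodes of a weighted graph that maximizes the weight of the edges between the two sides. It is a linear problem over the cut polytope $C_n$. Its basic semidefinite programming (SDP) relaxation, analysed by Goemans and Williamson [6], replaces $C_n$ by the elliptope $\mathcal E_n$ of correlation matrices.

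Anjos and Wolkowicz [1, 2] tighten this relaxation by a second lifting, which they call SDP3. Its variable $Z$ is indexed by pairs of nodes, and it projects onto a set $F_n$. They prove that $F_n$ satisfies all the triangle inequalities, and that $C_n\subsetneq F_n$ for $n\ge5$.

When $Z$ comes from a cut, it is itself a cut matrix on a larger set of nodes. Yet SDP3 only requires it to lie in the elliptope. We may require it to lie in the Anjos–Wolkowicz set instead, then do the same for the matrix above it, and so on. This gives relaxations
$$\mathcal E_n=F^0_n\supseteq F^1_n=F_n\supseteq F_n^2\supseteq\cdots\supseteq C_n .$$
How many liftings are needed to reach $C_n$? We know of no earlier treatment of this question.

Experience with other hierarchies suggests a small number. The Lovász–Schrijver procedure [15], applied to the triangle inequalities, reaches $C_n$ within $n-4$ iterations [11]. The Lasserre hierarchy [10] needs $\lceil n/2\rceil$ levels for odd $n$ [7, 12], and that many suffice [5]. Laurent [13] compares these constructions and shows that the second Lasserre level is at least as tight as $F_n$. Each lifting doubles the degree of the monomials that index the matrix, so one might expect about $\log_2n$ liftings to be enough.

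In this paper we show that no number is enough.

- For every $k\ge1$, the bound given by $F^k_5$ on $K_5$ is at least $6+4^{-k}$. As a result, $F^k$ is exact for all real edge weights on a graph if and only if the graph has no $K_5$ minor. The triangle inequalities already handle these graphs.
- The same obstruction applies to other starting relaxations. If a relaxation is closed under duplicating, deleting and switching nodes, and $n\equiv1\pmod 4$, $n\ge5$, then lifting it preserves at least a quarter of its gap on $K_n$.
- For odd $n$ and $1\le k\le n^{1/4}/10$, the bound on $K_n$ is at least $\frac{n^2}{4}\big(1-e^{-n^{1/4}/20}\big)$. The basic bound is $n^2/4$ and the optimum is $(n^2-1)/4$, so for large $n$ these liftings gain almost nothing.

Known lower bounds do not reach this range. The Lasserre lower bound of Grigoriev and Laurent [7, 12] applies to $F_n^k$ only while $2^k<n/2$. Size lower bounds for general SDP relaxations [8, 14] cannot apply to programs this large, since $C_n$ is the projection of a simplex with $2^{n-1}$ vertices. Our proof of the last statement does use the Grigoriev–Laurent moments. It also adapts the method of random restrictions from proof complexity; see e.g. [4].

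Section 2 fixes the notation, and Section 3 defines the repeated lifting. Section 4 proves that it never terminates. Section 5 gives a test for membership in $F^k_n$, which we apply to large complete graphs in Section 6. Section 7 shows by an example that lifting again does tighten SDP3. Section 8 compares the bounds.

## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$. The vector of ones is $e$, and $E=ee^T$. For a finite set $V$, let $\mathcal E(V)$ be the set of positive semidefinite matrices indexed by $V$ with unit diagonal. Let $C(V)$ be the convex hull of the cut matrices $vv^T$, $v\in\{\pm1\}^V$. A subscript $n$ means $V=[n]$.

### 2.1 Relaxations of the Cut Polytope

By a *relaxation* we mean a family $\mathcal R$ of compact convex sets with $C(V)\subseteq\mathcal R(V)\subseteq\mathcal E(V)$ that is closed under *substitution*. This means that for all $\varphi:W\to V$ and $\sigma\in\{\pm1\}^W$,
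$$X\in\mathcal R(V)\ \Longrightarrow\ \big(\sigma_a\sigma_bX_{\varphi(a),\varphi(b)}\big)_{a,b\in W}\in\mathcal R(W).$$
Equivalently, if the Gram matrix of some vectors $v_a$ belongs to $\mathcal R$, then so does the Gram matrix of any finite family drawn from the vectors $\pm v_a$.

Examples are the elliptope, its intersection with the triangle inequalities, and each Lasserre level. Level $r$ consists of the matrices $(\tilde{\mathbb E}\,x_ax_b)$, where $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $2r$ modulo $x_a^2=1$, with $\tilde{\mathbb E}\,1=1$ and $\tilde{\mathbb E}\,f^2\ge0$ for $\deg f\le r$.

### 2.2 The Complete Graph

For $K_n$ with unit weights, the MC objective is $(n^2-e^TXe)/4$. Let $n$ be odd. Then $e^TXe\ge1$ on $C_n$, and the maximum cut is $(n^2-1)/4$. Define
$$\gamma_n(\mathcal R):=\max\{1-e^TXe:\ X\in\mathcal R_n\}\in[0,1].$$
The bound given by $\mathcal R$ exceeds the maximum cut by exactly $\gamma_n(\mathcal R)/4$. We have $\gamma_n(\mathcal E)=1$. By Example 6.1 of [1], also $\gamma_5(F)=1$.

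## 3 Repeating the Lifting

Let $V'$ consist of the two-element subsets of $V$ and one extra element $0$. We write $ab=ba$ for $\{a,b\}\in V'$, and we set $aa:=0$. Given a symmetric $X$ with unit diagonal, a *lift* of $X$ is a symmetric matrix $Z$ indexed by $V'$ such that
$$Z_{ac,bc}=X_{ab}\qquad\forall\,a,b,c\in V.\tag{3.1}$$
In particular, $Z$ has unit diagonal and $Z_{0,ab}=X_{ab}$.

In SDP3, the rows indexed by the diagonal entries of $X$ all equal row $0$. Once these copies are deleted, the constraints of SDP3 are exactly (3.1) and $Z\succeq0$. Thus $F_n$ is the set of matrices with a lift in the elliptope. For any relaxation $\mathcal R$, define
$$\Lambda\mathcal R(V):=\{X:\ X\text{ has a lift in }\mathcal R(V')\}.$$

**Lemma 3.1** *If $\mathcal R$ is a relaxation, then so is $\Lambda\mathcal R$, and $\Lambda\mathcal R\subseteq\mathcal R$.*

**Proof.** The set $\Lambda\mathcal R(V)$ is a linear image of an affine section of $\mathcal R(V')$, so it is compact and convex. The cut $v$ lifts to the cut $z_{ab}=v_av_b$. The substitution $a\mapsto ac$, with $c$ fixed, recovers $X$ from its lift, so $\Lambda\mathcal R\subseteq\mathcal R$.

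Given a substitution $(\varphi,\sigma)$, put $\varphi'(ab)=\varphi(a)\varphi(b)$ and $\sigma'_{ab}=\sigma_a\sigma_b$. Applying $(\varphi',\sigma')$ to a lift of $X$ gives a lift of the substituted matrix. ■

We set $F^k:=\Lambda^k\mathcal E$. Let $V_0=[n]$ and $V_{j+1}=V_j'$. Then $X_0\in F^k_n$ if and only if there are matrices $X_1,\dots,X_k$, each a lift of the preceding one, with $X_k\succeq0$. So optimizing over $F^k_n$ is an SDP with one matrix variable, of order $|V_k|$. Since $|V_{j+1}|-1\ge(|V_j|-1)^2/2$, this order exceeds $2^{2^k}$ when $n\ge5$.

Lasserre level $2^k$ is contained in $F^k$. To see this, attach to each element of $V_j$ the monomial obtained by multiplying out its nested pairs, and take moments of products. The difference is that the lifting does not identify elements such as $(ac)(bc)$ and $(ab)(cc)$, which have the same monomial. Its product is commutative but not associative.

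## 4 The Lifting Never Terminates

Suppose that some matrix of $\mathcal R_n$ violates $e^TXe\ge1$. We will arrange signed copies of its Gram vectors in a symmetric array, so that some rows reproduce the violation and the others hold with equality. Averaging then produces a lift.

**Theorem 4.1** *Let $\mathcal R$ be a relaxation, and let $n=2m+1$ with $m\ge2$ even. Then*
$$\gamma_n(\Lambda\mathcal R)\ \ge\ \frac{m}{3m+2}\,\gamma_n(\mathcal R)\ \ge\ \frac14\,\gamma_n(\mathcal R).$$

**Proof.** Let $V=[n]$. For $Z\in\mathcal R(V')$, define the linear functions
$$p(Z)=\sum_{a,b}Z_{0,ab},\qquad q(Z)=\frac1n\sum_{a,b,c}Z_{ab,ac},$$
with all indices ranging over $V$. We view the Gram vectors of $Z$ as a symmetric $n\times n$ array $(u_{ab})$ with constant diagonal $u_0$. If $r_a=\sum_bu_{ab}$ are its row sums, then
$$p(Z)=\sum_a\langle u_0,r_a\rangle,\qquad q(Z)=\frac1n\sum_a\|r_a\|^2 .$$

Average $Z$ over all permutations of $V$. The result $\bar Z$ lies in $\mathcal R(V')$ and has the same $p$ and $q$. For distinct $a,b,c$, write $\alpha=\bar Z_{0,ab}$ and $\beta=\bar Z_{ab,ac}$. Then
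$$p=n+n(n-1)\alpha,\qquad q=n+2(n-1)\alpha+(n-1)(n-2)\beta,$$
so $p-q=(n-1)(n-2)(\alpha-\beta)$. If $p=q$, then $\bar Z$ is a lift of $(1-\alpha)I+\alpha E$, whose entries sum to $q$. Hence
$$Z\in\mathcal R(V'),\quad p(Z)=q(Z)\quad\Longrightarrow\quad\gamma_n(\Lambda\mathcal R)\ge1-q(Z).\tag{4.1}$$
We obtain such a $Z$ by mixing two arrays.

*The first array.* Let $\gamma=\gamma_n(\mathcal R)$, and choose a permutation-invariant $X\in\mathcal R_n$ with $e^TXe=1-\gamma$. Name its Gram vectors $v_1,\dots,v_m$ and $w_c$, $c\in\mathbb Z_{m+1}$. Their sum $s$ satisfies
$$\|s\|^2=1-\gamma,\qquad\langle v_1,s\rangle=(1-\gamma)/n.$$
Identify $V$ with the disjoint union of $[m]$ and $\mathbb Z_{m+1}$. Since $m$ is even, a one-factorization of $K_m$ gives a symmetric Latin square $\ell$ on $[m]$ with all diagonal entries equal to $1$. Also, $2$ is invertible in $\mathbb Z_{m+1}$. Put $u_0=v_1$ and, for $a,b\in[m]$ and distinct $c,d\in\mathbb Z_{m+1}$,
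$$u_{ab}=v_{\ell(a,b)},\qquad u_{ac}=w_{c+a},\qquad u_{cd}=-w_{(c+d)/2}.$$
For $n=5$ the array is
$$\begin{pmatrix}
v_1&v_2&w_1&w_2&w_0\\
v_2&v_1&w_2&w_0&w_1\\
w_1&w_2&v_1&-w_2&-w_1\\
w_2&w_0&-w_2&v_1&-w_0\\
w_0&w_1&-w_1&-w_0&v_1
\end{pmatrix}.$$
Its Gram matrix $Z_1$ lies in $\mathcal R(V')$ by substitution.

Each of the first $m$ rows contains every Gram vector of $X$ once, so it sums to $s$. The row of $c\in\mathbb Z_{m+1}$ contains $w_d$ and $-w_d$ once for each $d\ne c$, so it sums to $v_1$. Therefore
$$p(Z_1)=\frac{m(1-\gamma)}n+m+1,\qquad q(Z_1)=1-\frac{m\gamma}{n},\qquad p(Z_1)-q(Z_1)=\frac{(m+1)(n-1)}{n}.$$

*The second array.* Consider the graph on $V$ that is the disjoint union of $K_m$ and of $K_{m+1}$ minus a matching with $m/2$ edges. One node has degree $m$, and all others have degree $m-1$. Take the scalar array with $+1$ on the diagonal and on the edges of this graph, and $-1$ elsewhere. One row sums to $1$ and all others sum to $-1$. Its Gram matrix $Z_2$ is a cut matrix, and
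$$q(Z_2)=1,\qquad p(Z_2)-q(Z_2)=-(n-1).$$

Now let $\theta=n/(n+m+1)$ and $Z=\theta Z_1+(1-\theta)Z_2$. Then $p(Z)=q(Z)$, and
$$1-q(Z)=\frac{\theta m\gamma}{n}=\frac{m\gamma}{3m+2}.$$
The theorem follows from (4.1). ■

**Corollary 4.1** *For $k\ge1$ and odd $n\ge5$, we have $\gamma_n(F^k)\ge4^{1-k}$. Moreover, $F^k_n\ne C_n$ for all $k\ge0$ and all $n\ge5$.*

**Proof.** For $n=5$, start from $\gamma_5(F^1)=1$ and apply Theorem 4.1 repeatedly. For larger odd $n$, append pairs $v_1,-v_1$ to the five Gram vectors. This does not change their sum.

For any $n\ge5$, duplicating a node gives a matrix in $F^k_n$ with a principal submatrix outside $C_5$. Such a matrix is not in $C_n$. ■

**Corollary 4.2** *Let $k\ge1$ and let $G$ be a graph. Optimizing over $F^k$ gives the maximum cut for all real weights on the edges of $G$ if and only if $G$ has no $K_5$ minor.*

**Proof.** The set $F^k\subseteq F$ satisfies the triangle inequalities [1, Theorem 4.1], and hence the cycle inequalities. These describe the cut polytope of a graph with no $K_5$ minor [3].

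Conversely, let $B_1,\dots,B_5$ be the branch sets of a $K_5$ minor, and take $X\in F^k_5\setminus C_5$. Substitute by a map that sends $B_i$ to $i$ and is arbitrary on the remaining nodes. Suppose that the resulting matrix agreed, on the edges of $G$, with a convex combination of cuts. Its entries inside each $B_i$ equal $1$, so each of those cuts would be constant on each connected set $B_i$. This would put $X$ in $C_5$, a contradiction. A separating hyperplane now supplies the weights. ■

**Remark 4.1** Starting from a stronger relaxation does not help. For even $r\ge2$, Lasserre level $r$ has $\gamma_{2r+1}=1$ [12]. By Theorem 4.1, no number of liftings makes it exact on $K_{2r+1}$, although level $r+1$ is exact there [5].

**Remark 4.2** We may strengthen (3.1) by requiring $Z_{ab,cd}$ to be symmetric in all four indices. One such lifting of the elliptope gives the second Lasserre level. Lemma 3.1 holds with the same proof, and the matrix $\bar Z$ above satisfies the extra constraints because it is permutation invariant. So Theorem 4.1 also holds for this stronger lifting.

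## 5 Testing for Membership in $F^k_n$

Corollary 4.1 allows the gap to shrink by a constant factor at each step. To show that this does not happen in the early steps on large graphs, we need lifts that lose almost nothing. The next lemma shows that it is enough to construct them approximately, provided that the error is positive semidefinite.

**Lemma 5.1** *Let $\delta\ge0$ with $\eta:=2^{k+1}\delta\le1$. For $0\le j\le k$, let $A_j\succeq0$ be indexed by $V_j$, with diagonal entries in $[1-\delta,1]$. Assume that $A_0$ has unit diagonal and that, for all $j<k$ and $a\in V_j$:*

*(i) $A_{j+1}(0,ab)=A_j(a,b)$ for all $b\ne a$;*

*(ii) the matrix $\Delta_a:=\big(A_j(b,c)-A_{j+1}(ab,ac)\big)_{b,c\in V_j\setminus\{a\}}$ is positive semidefinite.*

*Then $(1-\eta)A_0+\eta I\in F^k_n$.*

**Proof.** Put $\beta_j=(2^{j+1}-2)\delta$. We construct matrices $B_j\succeq0$ with diagonal entries at most $\beta_j$, starting from $B_0=0$.

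Given $B_j$, define a vector $g$ indexed by $V_{j+1}$ by
$$g_0=\sqrt{\beta_j},\qquad g_{ab}=B_j(a,b)/\sqrt{\beta_j}\quad(a\ne b).$$
If $\beta_j=0$, take $g=0$. For $a\in V_j$, define a matrix $G_a$ indexed by $V_{j+1}$ by
$$G_a(ab,ac)=(1-\eta)\Delta_a(b,c)+B_j(b,c)-g_{ab}g_{ac}\qquad(b,c\ne a),$$
with all other entries zero. Since $B_j(a,a)\le\beta_j$, taking a Schur complement shows that $\big(B_j(b,c)-g_{ab}g_{ac}\big)_{b,c\ne a}\succeq0$. With (ii), this gives $G_a\succeq0$. Set
$$B_{j+1}=gg^T+\sum_{a\in V_j}G_a\succeq0 .$$
The diagonal entry of $B_{j+1}$ at $0$ is $\beta_j$. Its diagonal entry at $ab$ involves only $g$, $G_a$ and $G_b$, and is at most $2\beta_j+2\delta=\beta_{j+1}$.

Let $X_j$ be $(1-\eta)A_j+B_j$ with its diagonal entries replaced by $1$. For distinct $a,b,c$, the only matrix $G_d$ that contributes to the entry $(ab,ac)$ is $G_a$. Hence $X_{j+1}(ab,ac)=X_j(b,c)$. By (i), also $X_{j+1}(0,ab)=X_j(a,b)$. Thus $X_{j+1}$ is a lift of $X_j$.

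Finally, $\beta_k\le\eta$, so replacing the diagonal can only increase it. Hence $X_k\succeq0$. ■

## 6 Large Complete Graphs

Throughout this section, $n$ is odd and $1\le k\le n^{1/4}/10$. In particular, $n\ge10^4$. Put
$$D=\lfloor\sqrt n/4\rfloor,\qquad q=\lfloor n/(4k)\rfloor,\qquad h=n-2qk\ge n/2 .$$

We will represent each element of $V_j$ by a list of polynomials of degree at most $D$. When two lists can be told apart by a key, the key orders them, and we form their product by concatenation. This does not raise any degree. When they cannot be told apart, we multiply them entry by entry and truncate to degree $D$. Random keys will make truncation rare.

### 6.1 A Truncated Product

Consider $h$ variables $x_a$ with $x_a^2=1$, and write $x^S=\prod_{a\in S}x_a$. Define $\tilde{\mathbb E}\,x^S=y_{|S|}$, where
$$y_t=0\quad(t\text{ odd}),\qquad y_{2j}=(-1)^j\prod_{i=0}^{j-1}\frac{2i+1}{h-2i-1}.$$
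The theorem of Grigoriev and Laurent [7, 12] states that $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le\lfloor h/2\rfloor$; see [9, Theorem 1.4] for this formulation. The identity $t\,y_{t-1}+(h-t)\,y_{t+1}=0$ gives
$$\tilde{\mathbb E}\Big[\Big(\sum_ax_a\Big)f\Big]=0\qquad(\deg f\le h-2).\tag{6.1}$$

Give the polynomials of degree at most $2D$ the form $\langle f,g\rangle=\tilde{\mathbb E}fg$, and factor out those of norm zero. Let $H$ be the subspace represented by polynomials of degree at most $D$, and let $P$ be the orthogonal projection onto $H$. Put
$$K=\operatorname{Conv}\{\pm x^S:|S|\le D\}\subseteq H .$$
For $|S|\le D$, multiplication by $x^S$ is an isometry from $H$ into the larger space. So
$$f*g:=P(fg)$$
is a well-defined commutative bilinear product on $H$, and
$$\langle f*g,1\rangle=\langle f,g\rangle,\qquad\|f*g\|\le\|g\|\quad\text{for }f\in K,\ g\in H.\tag{6.2}$$

**Lemma 6.1** *If $f,g\in K$, then $f*g\in K$.*

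**Proof.** By bilinearity, it suffices to show that $Px^U\in K$ when $D<|U|\le2D$.

We first show that $Px^U$ lies in the span of the $x^S$ with $S\subseteq U$ and $|S|\le D$. Permutations of the variables outside $U$ act orthogonally, preserve $H$, and fix $x^U$. They therefore fix $Px^U$. A symmetric multilinear polynomial of degree $t$ in $\pm1$ variables is a polynomial of degree at most $t$ in their sum. So, after averaging, $Px^U$ is a linear combination of terms
$$x^S\Big(\sum_{a\notin U}x_a\Big)^t,\qquad S\subseteq U,\quad|S|+t\le D .$$
By (6.1), $(\sum_ax_a)f$ has norm zero when $\deg f<D$. We may therefore replace $\sum_{a\notin U}x_a$ by $-\sum_{a\in U}x_a$, which proves the claim.

Write $Px^U=\sum_Sc_Sx^S$, summing over these sets $S$. The normal equations are $(I+M)c=b$. Here $M$ has zero diagonal, $M_{ST}=y_{|S\triangle T|}$ for $S\ne T$, and $b_S=y_{|S\triangle U|}$. The vector $b$ and each column of $M$ have $\ell_1$ norm at most
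$$\sum_{j=1}^{D}\binom{2D}{2j}|y_{2j}|\le\sum_{j\ge1}\frac1{j!}\left(\frac{(2D)^2}{2(h-2D)}\right)^j\le e^{3/8}-1<\frac12 .$$
We used $(2D)^2\le n/4$ and $h-2D\ge n/3$. It follows that $\|c\|_1\le\frac12+\frac12\|c\|_1$, so $\|c\|_1\le1$. ■

### 6.2 Constructing the Lifts

List the nodes in uniformly random order. Group the first $2qk$ of them into consecutive pairs, and group the pairs into *blocks* $0,\dots,k-1$ of $q$ pairs each. Pairs are named by their positions in the list. The remaining $h$ nodes form the *core*, and they index the variables of Section 6.1.

A *state of level $j$* consists of a label $\lambda$ and $2^j$ *slots*:
$$\xi=\big(\lambda;\ (\chi_1,f_1),\dots,(\chi_{2^j},f_{2^j})\big).$$
Each $\chi_i$ is a set of pairs, and each $f_i\in K$. For $j<k$, the *key* of $\xi$ consists of $\lambda$ and the intersections of $\chi_1,\dots,\chi_{2^j}$ with block $j$. The only label of level $0$ is $0$. A label of level $j+1$ is either $0$ or an unordered pair of distinct keys of level $j$. We fix, in advance, a total order on the keys of each level.

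We regard $\xi$ as the vector
$$\epsilon_\lambda\otimes\bigotimes_i(\epsilon_{\chi_i}\otimes f_i)$$
in a Hilbert space $\mathbb H_j$, where the vectors $\epsilon$ form orthonormal bases. Its norm is at most $1$. The space $\mathbb H_j$ is an orthogonal sum of subspaces, one for each key. Let $\Omega_j$ be the state with label $0$ and all slots equal to $(\emptyset,1)$.

The product $\xi\xi'$ of two states of level $j<k$ is the following state of level $j+1$.

- If the keys $\kappa,\kappa'$ differ, its label is $\{\kappa,\kappa'\}$. Its slots are those of the state with the smaller key, followed by those of the other state.
- If the keys agree, its label is $0$. Its slots are $(\chi_i\triangle\chi_i',\,f_i*f_i')$ for $i\le2^j$, followed by $2^j$ copies of $(\emptyset,1)$.

This product is commutative. By Lemma 6.1, it is again a state.

**Lemma 6.2** *For states $\xi,\xi'$ of level $j<k$, we have $\langle\xi\xi',\Omega_{j+1}\rangle=\langle\xi,\xi'\rangle$. For fixed $\xi$, the map $\xi'\mapsto\xi\xi'$ extends to a linear contraction $\mathbb H_j\to\mathbb H_{j+1}$.*

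**Proof.** If the keys differ, both inner products vanish. If they agree, the identity follows slot by slot from (6.2).

Let $\kappa$ be the key of $\xi$. On the subspace of a key $\kappa'\ne\kappa$, the map changes the label and tensors with the fixed slots of $\xi$. It therefore multiplies norms by $\|\xi\|\le1$.

On the subspace of $\kappa$, the map acts in slot $i$ by a permutation of the basis vectors $\epsilon_\chi$, tensored with $g\mapsto f_i*g$. This is a contraction by (6.2).

Different keys $\kappa'$ produce different labels, so the images of these subspaces are orthogonal. ■

We now assign a state $\xi(a)$ to every $a\in V_j$. At level $0$ there is a single slot. It is $(\emptyset,x_a)$ for a core node $a$. For the two nodes of a pair $\pi$, it is $(\{\pi\},1)$ and $(\{\pi\},-1)$ respectively. These are unit vectors, and by (6.1)
$$\sum_{a\in V_0}\xi(a)=0.\tag{6.3}$$
At level $j+1$, set $\xi(0)=\Omega_{j+1}$, and $\xi(bc)=\xi(b)\xi(c)$ for distinct $b,c\in V_j$.

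**Lemma 6.3** *For every $j\le k$ and $a\in V_j$, we have $\|\xi(a)\|=1$ with probability at least $1-\delta$, where $\delta=k2^{k-1}e^{-n^{1/4}/5}$.*

**Proof.** We attach to slot $i$ of $\xi(a)$ a set $U_i(a)\subseteq[n]$. At level $0$ it is $\{a\}$. Slots of $\Omega_j$ and padding slots receive $\emptyset$. In a product, the sets are concatenated along with their slots if the keys differ. If the keys agree, they are combined by symmetric difference.

By induction, $\chi_i$ is the set of pairs that meet $U_i(a)$ in exactly one node. Consequently, for $a\in V_j$, the label of $\xi(a)$ and the sets $U_i(a)$ depend only on blocks $0,\dots,j-1$.

For distinct $b,c\in V_j$ and a slot $i$, let $W$ be the set of nodes of $U_i(b)\triangle U_i(c)$ outside blocks $0,\dots,j-1$. Call $(b,c,i)$ a *failure* if $D<|W|\le2D$ and every pair of block $j$ meets $W$ in an even number of nodes.

Suppose that no failure occurs in the products used to build $\xi(a)$, where $a\in V_j$. We claim that

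- each $U_i(a)$ has at most $D$ nodes outside blocks $0,\dots,j-1$, and
- each $f_i$ is, up to sign, the monomial of the core nodes of $U_i(a)$.

Both properties hold at level $0$ and for $\Omega_j$, and they are preserved by concatenation. If two keys agree, then every pair of the current block meets $W$ evenly, and $|W|\le2D$ by induction. As there is no failure, $|W|\le D$. So $P$ does not change the product of the two monomials. This proves the claim, and the claim gives $\|\xi(a)\|=1$.

It remains to bound the probability of a failure. Condition on blocks $0,\dots,j-1$. This fixes $W$, and we may assume $D<|W|\le2D$. Let $N$ be the number of unused nodes, so that $N\le n$ and $N-q\ge n/2$.

Expose the first node of each of the $q$ pairs of block $j$, and let $T$ of these nodes lie in $W$. A failure requires all $T$ partners to lie in $W$. This has conditional probability at most $(4D/n)^T\le2^{-T}$.

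Now $2^{-T}$ is a product of $q$ numbers drawn without replacement from a list with mean $1-|W|/(2N)$. By Maclaurin's inequality,
$$\mathbb E\,2^{-T}\le\Big(1-\frac{|W|}{2N}\Big)^q\le e^{-qD/(2n)}\le e^{-\sqrt n/(50k)}\le e^{-n^{1/4}/5}.$$
Here we used $q\ge n/(5k)$ and $D\ge\sqrt n/5$.

For each $t<j$, building $\xi(a)$ uses at most $2^{j-1-t}$ products of states of level $t$, and each has $2^t$ slots. So there are at most $k2^{k-1}$ possible failures. The union bound completes the proof. ■

We can now prove our second main result.

**Theorem 6.1** *If $n$ is odd and $1\le k\le n^{1/4}/10$, then*
$$\gamma_n(F^k)\ \ge\ 1-n^2e^{-n^{1/4}/20}.$$
*Equivalently, the bound given by $F^k_n$ on $K_n$ is at least $\frac{n^2}4\big(1-e^{-n^{1/4}/20}\big)$.*

**Proof.** Let $A_j$ be the Gram matrix of the vectors $\xi(a)$, $a\in V_j$, averaged over the random order. By Lemma 6.3, its diagonal entries lie in $[1-\delta,1]$. Conditions (i) and (ii) of Lemma 5.1 hold for each order by Lemma 6.2, so they hold for the average. Since $\frac{\ln4}{10}-\frac15<-\frac1{20}$, we have
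$$\eta=2^{k+1}\delta=k4^ke^{-n^{1/4}/5}\le n\,e^{-n^{1/4}/20}.$$
If $\eta>1$, the asserted lower bound on $\gamma_n(F^k)$ is negative and there is nothing to prove. Otherwise, Lemma 5.1 gives $X=(1-\eta)A_0+\eta I\in F^k_n$. By (6.3), $e^TA_0e=0$, so $e^TXe=\eta n$. ■

This estimate is informative only for very large $n$. We have not tried to optimize the constants.

## 7 An Example Proving Strict Inclusion

The results above might suggest that lifting again adds nothing to SDP3. That is not the case.

**Example 7.1** *We have $\gamma_5(F^2)<1$. In particular, the matrix $X=\frac14(5I-E)$ of [1, Example 6.1] is not in $F^2_5$.*

Suppose that $\gamma_5(F^2)=1$. After averaging over permutations, $X$ has a permutation-invariant lift $Z$, and $Z$ has a lift $Y\succeq0$.

The Gram vectors of $Z$ satisfy $\sum_bu_{ab}=0$ for each $a$, because $e^TXe=0$. Taking the inner product with $u_{cd}$, for distinct $a,c,d$, shows that $Z$ has the entry $3/8$ at disjoint pairs. Its other off-diagonal entries are $-1/4$. This is the matrix $P^*$ of [1], with its repeated rows and columns removed.

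Let $A=12$, $B=34$, $C=35$ and $D=45$. Computing the norm of the difference of the two sides shows that
$$u_B+u_C+u_D=u_A-\tfrac12u_0.\tag{7.1}$$
Let $w_{PQ}$, for $P,Q\in V_1$, be the Gram vectors of $Y$, and write $w_*$ for the common value of $w_{PP}$. For fixed $Q$, the vectors $w_{PQ}$ have Gram matrix $Z$, so they also satisfy (7.1). Taking $Q=A$ and then $Q=D$ gives
$$w_{AB}+w_{AC}+w_{AD}=w_*-\tfrac12w_{0A},\qquad w_{BD}+w_{CD}+w_*=w_{AD}-\tfrac12w_{0D}.\tag{7.2}$$
Next, by (3.1),
$$\|w_{AB}+w_{AD}-w_{BD}-w_*\|^2=4\,(1-Z_{A,B}-Z_{A,D}+Z_{B,D})=0 .$$
So $w_{BD}=w_{AB}+w_{AD}-w_*$, and likewise $w_{CD}=w_{AC}+w_{AD}-w_*$. Substituting these into (7.2) gives $w_{0A}=w_{0D}$. But these are unit vectors with inner product $Z_{A,D}=3/8$, a contradiction.

Together with Corollary 4.1, this gives:

**Corollary 7.1** $C_n\subsetneq F^2_n\subsetneq F_n$ *for $n\ge5$.* ■

The matrix $X$ belongs to the second Lasserre level [12]. So $F^2$ imposes constraints that this level does not.

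## 8 Comparison of the Relaxations

Table 1 lists the bounds for $K_5$ with unit weights, whose maximum cut is $6$.

| Relaxation | Order of the matrix | Bound on $K_5$ |
|---|---|---|
| $F^0$ (elliptope) | 5 | $6.25$ |
| $F^1$ (SDP3) | 11 | $6.25$ |
| $F^2$ | 56 | at least $6.0625$, less than $6.25$ |
| $F^3$ | 1,541 | at least $6.0156$ |
| $F^4$ | 1,186,571 | at least $6.0039$ |
| Lasserre level 3 | 26 | $6$ |

Table 1: Proven bounds for $K_5$

In general, a repeated lifting whose matrix has order $N$ has an error of at least $(\log_2N)^{-2}$ on $K_5$. On $K_n$ with $n$ large and odd, halving the error of the basic relaxation requires a matrix of order greater than $2^{2^{n^{1/4}/10}}$. The Lasserre hierarchy removes that error entirely with a matrix of order less than $2^n$.

Our lower bounds do not decide whether $\bigcap_kF^k_n=C_n$, and we leave this open for every $n\ge5$. We also do not know whether some $F^k$ implies a facet of the cut polytope other than a triangle inequality.
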